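# A Short Proof That Trimming Orders the Hit Rates of Large Normal Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of probability forecasts can give prediction intervals that are too wide, while their median gives intervals that are too narrow. Grushka-Cockayne, Jose, and Lichtendahl (2017) explain how trimming moves between these extremes. In a normal-normal model whose forecasters share a reporting rule, they identify the large-crowd limit of the trimmed opinion pool and show that its dispersion and hit rates fall as the trimming level rises. We give a short, self-contained proof of these results in their full generality. The reported distribution functions never cross, so trimming probabilities amounts to trimming means. This observation gives one integral formula for the limiting pool. The hit rates are ordered because a shifted normal distribution puts less mass in a centered interval. The dispersive order follows from a second pointwise inequality. The proof needs no central limit theorem, integral table, moment-generating function, or theorem on stochastic orders.

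**Keywords:** trimmed opinion pool • hit rate • calibration • dispersive order • peakedness

## 1. Introduction

A decision maker who holds many probability forecasts must choose how to combine them. Averaging the forecasts turns disagreement about location into extra spread, which can leave the aggregate poorly calibrated (Hora 2004). Taking their median removes much of this spread (Hora et al. 2013). The trimmed opinion pool of Jose et al. (2014) lies between the two: at each point, it discards the largest and smallest cumulative probabilities and averages the rest.

Grushka-Cockayne et al. (2017), henceforth GJL, analyze this pool for a large crowd in a normal-normal model that allows overfitting and overconfidence. Their main theoretical result, Proposition 6, orders the hit rates of an individual forecast, the median, the trimmed pools, and the mean, and gives a formula for each. It concludes a sequence in which they find the limiting pool (Proposition 3), compute its mean and precision (Proposition 4), and order the pools by dispersion (Proposition 5). We prove all four statements.

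The only earlier proof we know is GJL's. It obtains the limit from Stigler's (1973) central limit theorem for trimmed means and evaluates it with Owen's (1980) tables. Using formulas of Arnold et al. (1993), it then matches moment-generating functions to recognize the limit as the law of a normal plus a truncated normal variable. A cross-partial derivative orders the truncated normals by dispersion. The theorem that log-concave convolution preserves this order (Lewis and Thompson 1981; Shaked and Shanthikumar 2007, Theorem 3.B.8) transfers it to the pools. The hit rates and even moments are deduced from there, the latter through the convex order.

Our proof starts from the fact that the finite pool is already a convolution. It is the law of normal noise added to a randomly chosen surviving mean. The limit, its closed forms, and its variance can all be read from this description. The hit-rate theorem then takes one derivative and does not need the dispersive order at all. We prove the dispersive order separately, without the convolution theorem. Apart from calculus and elementary facts about normal variables, we use only bounded convergence and the Glivenko–Cantelli theorem.

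The ingredients have precedents. The representation of the limit as a sum is in GJL, and Jose et al. (2014) consider both trimming by means and trimming by probabilities. Our hit-rate comparison is the peakedness argument of Birnbaum (1948), based on the simplest case of Anderson's (1955) inequality. Our dispersion argument proves a Gaussian case of the Lewis–Thompson theorem, which is also treated by Lynch et al. (1983), Droste and Wefelmeyer (1985), and Klaassen (1985). It applies the single-crossing idea of Karlin and Novikoff (1963), and we claim no priority for that device. Taylor and Meng (2023) obtain related orderings of variances and intervals for a different aggregation rule. Our contribution is the short, complete route to GJL's results.

## 2. Theoretical Forecasting Environment

We first set out GJL's model and reduce it to three scales. We then state the results on the limiting pool, its hit rates, and its dispersion. The appendix contains the proofs.

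### 2.1. The Normal-Normal Information Structure

Let $\Phi$ and $\phi$ denote the standard normal cumulative distribution function (cdf) and density. Fix $m,\lambda>0$ and an integer $n\ge1$. An unknown $\mu$ is normal with mean $\mu_0$ and precision $m\lambda$. Given $\mu$, all observations and the target $y$ are independent and normal with mean $\mu$ and precision $\lambda$. Each of $k$ forecasters sees her own $n$ observations. Forecaster $i$, whose sample average is $\bar y_i$, reports

$$F_i(z)=\Phi\big(\lambda'^{1/2}(z-\mu_i')\big),\qquad \mu_i'=(1-w')\mu_0+w'\bar y_i .$$

The weight $w'$ and precision $\lambda'$ are common to all forecasters. A Bayesian would use the weight $n/(m+n)$ and the precision $\lambda(m+n)/(m+n+1)$. A larger weight represents overfitting, and a larger precision represents overconfidence. We allow every real $w'$ and every $\lambda'>0$.

Put $\vec\mu=(1-w')\mu_0+w'\mu$, and define the nonnegative scales $\sigma$, $s$, and $r$ by

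$$\sigma^2=\frac1{\lambda'},\qquad s^2=\frac{w'^2}{n\lambda},\qquad r^2=\frac1\lambda\Big(1+\frac{(1-w')^2}{m}\Big). \tag{1}$$

They measure a forecaster's stated uncertainty, the crowd's disagreement, and the error of the crowd's center. Indeed, let $X_i=(n\lambda)^{1/2}(\bar y_i-\mu)$, with the sign reversed if $w'<0$. The $X_i$ are independent standard normal variables, independent of $(\mu,y)$, and

$$\mu_i'=\vec\mu+sX_i,\qquad y-\vec\mu=(y-\mu)+(1-w')(\mu-\mu_0). \tag{2}$$

Hence $y-\vec\mu$ and $y-\mu_i'$ are centered normal variables with variances $r^2$ and $r^2+s^2$.

**Definition 1 (Trimmed Opinion Pool).** For $0\le\alpha\le\frac12$, let $j=\min\{\lfloor\alpha k\rfloor,\lfloor(k-1)/2\rfloor\}$. The pool $\hat F_\alpha(z)$ is the average of $F_1(z),\dots,F_k(z)$ after the $j$ smallest and $j$ largest values are removed.

For $\alpha<\frac12$ we have $j=\lfloor\alpha k\rfloor$. The level $\alpha=0$ gives the mean, and $\alpha=\frac12$ gives the median.

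**Definition 2 (Hit Rate).** For $0<u<\frac12$, the hit rate of a forecast $F$ is $H(u)=\Pr(u\le F(y)\le1-u)$, where the probability is over $\mu$, the samples, and $y$.

### 2.2. The Limiting Trimmed Opinion Pool

The trimming level enters our analysis through the function

$$q_\alpha(v)=\Phi^{-1}\big(\alpha+(1-2\alpha)v\big),\qquad 0<v<1 .$$

It satisfies $q_\alpha(1-v)=-q_\alpha(v)$ and

$$|q_\alpha(v)|=\Phi^{-1}\big(\tfrac12+(1-2\alpha)\,|v-\tfrac12|\big). \tag{3}$$

Thus $|q_\alpha(v)|$ decreases continuously in $\alpha$, strictly so if $v\ne\frac12$. Let $Z$ be standard normal and $V$ be uniform on $(0,1)$, independent of each other and of the model. Define the symmetric random variable

$$Y_\alpha=\sigma Z+s\,q_\alpha(V).$$

For the closed forms, put $\bar\lambda=1/(\sigma^2+s^2)$, $\rho=s\bar\lambda^{1/2}$, and $a=\Phi^{-1}(1-\alpha)$. When $\alpha=0$, take $a=\infty$ and $a\phi(a)=0$. Write $\Phi_B(\cdot,\cdot\,;\rho)$ for the standard bivariate normal cdf with correlation $\rho$, and for $\alpha<\frac12$ set

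$$\Psi_\alpha(\tau)=\frac{\Phi_B(a,\tau;\rho)-\Phi_B(-a,\tau;\rho)}{1-2\alpha}.$$

**Proposition 1.** *In the environment of Section 2.1, given $\mu$, the following statements hold.*

(a) *With probability one, for all $0\le\alpha\le\frac12$ and all $z$, the pool $\hat F_\alpha(z)$ converges as $k\to\infty$ to*

$$\vec F_\alpha(z)=\int_0^1\Phi\Big(\frac{z-\vec\mu-s\,q_\alpha(v)}{\sigma}\Big)\,dv, \tag{4}$$

*the cdf of $\vec\mu+Y_\alpha$. In particular, $\vec F_0$ and $\vec F_{1/2}$ are normal with mean $\vec\mu$ and precisions $\bar\lambda$ and $\lambda'$.*

(b) *For $\alpha<\frac12$ and $\tau=\bar\lambda^{1/2}(z-\vec\mu)$, we have $\vec F_\alpha(z)=\Psi_\alpha(\tau)$, with density*

$$\vec f_\alpha(z)=\frac{\bar\lambda^{1/2}\phi(\tau)}{1-2\alpha}\left[\Phi\Big(\frac{a-\rho\tau}{\sqrt{1-\rho^2}}\Big)-\Phi\Big(\frac{-a-\rho\tau}{\sqrt{1-\rho^2}}\Big)\right].$$

(c) *For $\alpha<\frac12$, the limiting pool has mean $\vec\mu$ and variance*

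$$\sigma^2+s^2E[q_\alpha(V)^2]=\frac1{\bar\lambda}\Big(1-\frac{2\rho^2a\phi(a)}{1-2\alpha}\Big). \tag{5}$$

*Its precision increases with $\lambda'$ and decreases with $|w'|$.*

This result contains GJL's Propositions 3 and 4. A draw from the limiting pool is the sum of the crowd's center, one forecaster's stated noise, and a disagreement term. Trimming shrinks only the last of these.

### 2.3. Hit Rates

Let $H_i$ and $H_\alpha$ denote the hit rates of $F_i$ and $\vec F_\alpha$. GJL express these rates through two summaries. Individual expertise $E_i$ is the reciprocal of the mean squared error of $\mu_i'$. The wisdom of the crowd $W$ is the fraction of that error removed by averaging the reported means, taken here as $k\to\infty$. By (2), the average of $k$ reported means has mean squared error $r^2+s^2/k$, so

$$E_i=\frac1{r^2+s^2},\qquad W=\frac{s^2}{r^2+s^2}. \tag{6}$$

**Proposition 2.** *In the environment of Section 2.1, fix $0<u<\frac12$.*

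(a) *For $0\le\alpha_1\le\alpha_2\le\frac12$,*

$$H_i(u)\le H_{1/2}(u)\le H_{\alpha_2}(u)\le H_{\alpha_1}(u)\le H_0(u),$$

*and these rates are as listed in Table 1.*

(b) *If $w'\ne0$, then $H_\alpha(u)$ is continuous and strictly decreasing in $\alpha$. In this case, a level $0<\alpha<\frac12$ with $H_\alpha(u)=1-2u$ exists if and only if $\sigma^2<r^2<\sigma^2+s^2$, and it is unique.*

**Table 1.** Hit Rates in Terms of the Three Scales

| Forecast | Hit rate | Coefficient | Short form |
|---|---|---|---|
| $F_i$ | $1-2\Phi(C_i\Phi^{-1}(u))$ | $C_i=\sigma/\sqrt{r^2+s^2}$ | $C_i^2=E_i/\lambda'$ |
| $\vec F_{1/2}$ | $1-2\Phi(C_{1/2}\Phi^{-1}(u))$ | $C_{1/2}=\sigma/r$ | $C_{1/2}^2=C_i^2/(1-W)$ |
| $\vec F_\alpha$, $\alpha<\frac12$ | $1-2\Phi(C_0\Psi_\alpha^{-1}(u))$ | $C_0=\sqrt{\sigma^2+s^2}/r$ | $C_0^2=(W+C_i^2)/(1-W)$ |

*Note.* For the untrimmed pool, $\Psi_0=\Phi$. Substituting (1) gives GJL's long forms.

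Part (a) is the main theorem, GJL's Proposition 6. Part (b) restates their bracketing condition and adds uniqueness. Trimming can correct a given interval when the crowd's squared error lies between one forecaster's stated variance and the variance of the untrimmed pool. The correcting level may depend on $u$.

**Example 1.** Take $m=n=\lambda=w'=1$ and $\lambda'=\frac43$, as in GJL's Example 5. Then $\sigma^2=\frac34$ and $r=s=1$. The 50% intervals of an individual, the limiting median, and the limiting mean have hit rates of about $0.32$, $0.44$, and $0.63$. Since $\frac34<1<\frac74$, exactly one trimming level gives a hit rate of $0.50$. □

### 2.4. Dispersion

Hit rates concern central intervals only. The next result compares the distance between any two quantiles.

**Proposition 3.** *In the environment of Section 2.1, let $0\le\alpha_1\le\alpha_2\le\frac12$. Then $\vec F_{\alpha_2}$ is smaller than $\vec F_{\alpha_1}$ in the dispersive order; that is,*

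$$\vec F_{\alpha_2}^{-1}(p')-\vec F_{\alpha_2}^{-1}(p)\le\vec F_{\alpha_1}^{-1}(p')-\vec F_{\alpha_1}^{-1}(p)\qquad\text{for all }0<p<p'<1 .$$

*Moreover, $E|Y_{\alpha_2}|^b\le E|Y_{\alpha_1}|^b$ for every $b>0$. In particular, the pools' even central moments are ordered.*

This result contains GJL's Proposition 5. Its proof shows that, at matching quantiles, the more heavily trimmed pool has at least as high a density.

## 3. Conclusion

In the normal-normal model with a common reporting rule, GJL's large-crowd results follow from formula (4) and two pointwise comparisons. Trimming reduces the size of $q_\alpha$, which orders the hit rates and moments. It also reduces the slope of $q_\alpha$, which orders all quantile spacings. Formula (4) relies on the forecasters' common precision, as GJL's limit does. With unequal precisions the reported cdfs cross, and the set of surviving forecasters can change from one point to another.

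## Appendix

**Proof of Proposition 1.** (a) By (2), $F_i(z)=\Phi((z-\vec\mu-sX_i)/\sigma)$ is a nonincreasing function of $X_i$. The values that survive trimming are therefore those given by the order statistics $X_{(j+1)},\dots,X_{(k-j)}$. With $i_k(v)=j+\lceil(k-2j)v\rceil$, their average is

$$\hat F_\alpha(z)=\int_0^1\Phi\Big(\frac{z-\vec\mu-sX_{(i_k(v))}}{\sigma}\Big)\,dv .$$

The Glivenko–Cantelli theorem states that the empirical cdf of an independent, identically distributed sample converges uniformly to the true cdf with probability one. Evaluating it at the order statistics gives $\max_{i\le k}|\Phi(X_{(i)})-i/k|\to0$ with probability one. On this event, since $i_k(v)/k\to\alpha+(1-2\alpha)v\in(0,1)$, we have $X_{(i_k(v))}\to q_\alpha(v)$ for every $\alpha$ and $v$. Bounded convergence gives (4). The two extreme cases follow because $q_0(V)$ is standard normal and $q_{1/2}=0$.

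(b) Let $X$ be standard normal and independent of $Z$. Then $q_\alpha(V)$ has the law of $X$ given $|X|\le a$, an event of probability $1-2\alpha$. So $\bar\lambda^{1/2}Y_\alpha$ has the law of $S=\bar\lambda^{1/2}(\sigma Z+sX)$ given that event. The pair $(X,S)$ is standard bivariate normal with correlation $\rho$, so this conditional law has cdf $\Psi_\alpha$. By Bayes' rule, its density is $\phi(\tau)\Pr(|X|\le a\mid S=\tau)/(1-2\alpha)$. Given $S=\tau$, the variable $X$ is normal with mean $\rho\tau$ and variance $1-\rho^2$, which yields $\vec f_\alpha$.

(c) Symmetry gives the mean, and independence gives the left side of (5). The right side follows from integration by parts: $\int_{-a}^ax^2\phi(x)\,dx=1-2\alpha-2a\phi(a)$. By (1), the left side decreases with $\lambda'$ and increases with $|w'|$. □

**Proof of Proposition 2.** (a) For $t>0$, the function $h_t(x)=\Pr(|\sigma Z+x|\le t)$ is even. It is strictly decreasing for $x>0$, because there

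$$\sigma h_t'(x)=\phi\big((t+x)/\sigma\big)-\phi\big((t-x)/\sigma\big)<0 .$$

By (3), it follows that

$$\Pr(|Y_\alpha|\le t)=\int_0^1h_t\big(s|q_\alpha(v)|\big)\,dv\quad\text{is nondecreasing in }\alpha. \tag{7}$$

This probability also increases continuously and strictly from 0 to 1 in $t$. Hence the solution $t_\alpha$ of $\Pr(|Y_\alpha|\le t_\alpha)=1-2u$ is nonincreasing in $\alpha$.

By symmetry, the central $1-2u$ interval of $\vec F_\alpha$ is $\vec\mu\pm t_\alpha$. That of $F_i$ is $\mu_i'\pm t_{1/2}$, since $Y_{1/2}=\sigma Z$. The errors $y-\vec\mu$ and $y-\mu_i'$ are centered normal with variances $r^2$ and $r^2+s^2$, so

$$H_\alpha(u)=2\Phi\Big(\frac{t_\alpha}{r}\Big)-1,\qquad H_i(u)=2\Phi\Big(\frac{t_{1/2}}{\sqrt{r^2+s^2}}\Big)-1 .$$

All the inequalities follow. For Table 1, substitute $t_{1/2}=-\sigma\Phi^{-1}(u)$ and, for $\alpha<\frac12$, $t_\alpha=-\sqrt{\sigma^2+s^2}\,\Psi_\alpha^{-1}(u)$. The short forms follow from (6).

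(b) When $s>0$, the probability in (7) is strictly increasing in $\alpha$, so $t_\alpha$ is strictly decreasing. That probability is also continuous in $\alpha$, by bounded convergence. For $0<\varepsilon<t_\alpha$, the inequalities

$$\Pr(|Y_\beta|\le t_\alpha-\varepsilon)<1-2u<\Pr(|Y_\beta|\le t_\alpha+\varepsilon)$$

therefore hold for all $\beta$ near $\alpha$, so $t_\alpha$ is continuous. Thus an interior level with hit rate $1-2u$ exists exactly when $H_{1/2}(u)<1-2u<H_0(u)$, and it is unique. By Table 1, this condition is $C_{1/2}<1<C_0$, or $\sigma^2<r^2<\sigma^2+s^2$. □

**Proof of Proposition 3.** For $\ell=1,2$, let $z_\ell$ be the $p$-quantile of $Y_{\alpha_\ell}$ and $g_\ell$ its density. By (4), $g_\ell$ is positive and continuous, so $dz_\ell/dp=1/g_\ell(z_\ell)$. For the dispersive order, it suffices to show that $g_2(z_2)\ge g_1(z_1)$ for each $p$.

Fix $p$, and put $x_\ell(v)=(z_\ell-s\,q_{\alpha_\ell}(v))/\sigma$. By (4),

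$$\int_0^1\Phi(x_\ell(v))\,dv=p,\qquad\int_0^1\phi(x_\ell(v))\,dv=\sigma g_\ell(z_\ell). \tag{8}$$

The first identity forces the continuous functions $x_1$ and $x_2$ to agree at some point of $(0,1)$. Call their common value there $c$.

In the slope $q_\alpha'(v)=(1-2\alpha)/\phi(q_\alpha(v))$, the numerator decreases in $\alpha$ and, by (3), the denominator is nondecreasing. So $x_1'\le x_2'\le0$. Moving in either direction from the point of agreement, we see that $x_2(v)$ always lies between $c$ and $x_1(v)$.

The function $\phi(x)+c\,\Phi(x)$ has derivative $(c-x)\phi(x)$, so it falls as $x$ moves away from $c$. Therefore

$$\phi(x_2(v))+c\,\Phi(x_2(v))\ \ge\ \phi(x_1(v))+c\,\Phi(x_1(v))\qquad\text{for all }v .$$

Integrating and using (8) gives $\sigma g_2(z_2)+cp\ge\sigma g_1(z_1)+cp$, as required.

The moment inequalities follow from (7), because $E|Y_\alpha|^b=\int_0^\infty b\,t^{b-1}\Pr(|Y_\alpha|>t)\,dt$. □
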